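# A short proof of the guarantees for dimensionality-reduced subspace clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Points drawn from a union of low-dimensional subspaces can still be grouped by subspace after a random projection to a dimension not much larger than that of the subspaces. Heckel, Tschannen, and Bölcskei proved this, in the sense of absence of false connections, for thresholding-based subspace clustering (TSC), sparse subspace clustering (SSC), and its orthogonal matching pursuit variant (SSC-OMP). We give a short, self-contained proof of their three main theorems and of their result for noisy data. The proof tracks what the projection does to individual points rather than to pairs of subspaces. Our noiseless conditions are weaker than the original ones, saving a logarithmic factor in the target dimension. For SSC-OMP, a factor that the authors suspected to be an artifact disappears once the ambient dimension is at least twice the largest subspace dimension.

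## 1 Introduction

Many high-dimensional data sets are well described by a union of low-dimensional subspaces, and subspace clustering is the task of deciding which points share a subspace. To save storage and computation, one often applies a random projection first. Heckel, Tschannen, and Bölcskei [1] showed that TSC [2], SSC [3], and SSC-OMP [4] tolerate such a projection down to the largest subspace dimension, up to logarithmic factors.

The proofs in [1] build on the analyses available for unprojected data. The one for TSC takes two of its steps from [2]. The one for SSC extends the theory of Soltanolkotabi and Candès [5] to non-orthonormal bases, and then bounds a projected version of the affinity between subspaces. It quotes a dual certificate lemma, the duality of inradius and circumradius, an inradius estimate, and a tail bound for bilinear forms. The last three are used again for SSC-OMP.

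Later work [6, 7] organizes the analysis around the preservation of affinities under projection, which must then be combined with a clustering guarantee for each algorithm. Wang, Wang, and Singh [8] treat a different problem, the Lasso version of SSC on deterministic data, by perturbing its dual solution.

**Formal problem statement and contributions.** The points $y_1,\dots,y_N$ lie in unknown subspaces $\mathcal S_1,\dots,\mathcal S_L$ of $\mathbb R^m$, where $L\ge2$. An algorithm sees only $x_j=\Phi y_j$, with $\Phi\in\mathbb R^{p\times m}$ random, and should never link points from different subspaces. We reprove Theorems 1–4 of [1], which give conditions for this.

The main simplification is the following. Fix one subspace, with orthonormal basis $U$, and call
$$u_j=(\Phi U)^\dagger x_j$$
the *shadow* of $x_j$. The shadow of a point from this subspace is exactly its original coefficient vector, so the projection has disappeared. The shadow of any other point is a short vector, and for SSC its length is all we need. No affinity of projected subspaces, clustering theorem for non-orthonormal bases, or separate bound for bilinear forms is required. The same shadow estimate handles SSC-OMP. For TSC it suffices to preserve pairwise inner products, so no operator norms are needed, even with noise.

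No result on subspace clustering or random polytopes is assumed. We use only linear programming duality, Hoeffding's inequality, nets on the sphere, and elementary facts on Gaussian and spherical distributions.

Several ideas come from earlier work. The rotational symmetry of the dual vector, and the device of exposing two random directions one after the other, appear in [5]. Running OMP on the correct points only is used in [1, 9, 10], and the symmetry of its residual within a subspace is from [1]. Lemma 3 is the facet count of Alonso-Gutiérrez [11, Lem. 3.1] in polar form, with explicit constants. Applying a pseudoinverse to unwanted points recalls Tropp's exact recovery condition [12]. The stability of TSC under perturbed inner products is exploited in [1, 2, 13].

**Notation.** We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $V^\dagger$ for the Moore–Penrose pseudoinverse. The unit sphere of $\mathbb R^d$ is $\mathbb S^{d-1}$, logarithms are natural, and $a\wedge b=\min(a,b)$. A random vector is *spherical* in a subspace if it takes values there and its law is invariant under the orthogonal maps of that subspace.

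## 2 A brief review of the three algorithms

For each $i$, the algorithms select indices $j\neq i$ as follows.

**TSC** selects $q$ indices with the largest values of $|\langle x_i,x_j\rangle|$.

**SSC** selects the support of an arbitrary solution of
$$\text{minimize }\|z\|_1\quad\text{subject to}\quad x_i=\sum_{j\ne i}z_jx_j.\tag{1}$$

**SSC-OMP** starts from $r_0=x_i$. In step $s$ it selects an index $j\ne i$ maximizing $|\langle x_j,r_{s-1}\rangle|$, with ties broken arbitrarily. The residual $r_s$ is the component of $x_i$ orthogonal to all points selected so far. The run ends when $r_s=0$ or $s=s_{\max}$.

Spectral clustering is then applied to a weighted graph in which $i$ and $j$ can be adjacent only if one was selected for the other. As in [1], the goal is that this graph have *no false connections*, that is, no edge between points drawn from different subspaces. The weights play no role in what follows.

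## 3 Main results

We use the data model of [1]. The indices are partitioned into sets $I_1,\dots,I_L$ of sizes $n_1,\dots,n_L$. The subspace $\mathcal S_\ell$ is deterministic, with orthonormal basis $U_\ell\in\mathbb R^{m\times d_\ell}$. For $j\in I_\ell$ we have $y_j=U_\ell a_j$, with $a_j$ uniform on $\mathbb S^{d_\ell-1}$. The $a_j$ and $\Phi$ are mutually independent, and
$$\mathrm P\Big[\,\big|\|\Phi v\|^2-\|v\|^2\big|>t\|v\|^2\Big]\le2e^{-\tilde ct^2p}\qquad(v\in\mathbb R^m,\ 0<t<1).\tag{2}$$
In [1] this is assumed for all $t>0$. The largest affinity between two of the subspaces is
$$\alpha=\max_{k\ne\ell}\frac{\|U_k^TU_\ell\|_F}{\sqrt{d_k\wedge d_\ell}}.$$
Put $\rho_\ell=(n_\ell-1)/d_\ell$, and let $d_{\min}$, $d_{\max}$, and $\rho_{\min}$ denote the extreme values over $\ell$.

**Theorem 1 (TSC).** *Let $1\le q\le\min_\ell n_\ell/6$. If*
$$\alpha+\sqrt{\frac{d_{\max}}{12\,\tilde cp\log N}}\le\frac1{15\log N},\tag{3}$$
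*then TSC makes no false connections with probability at least $1-3N^{-1}-\sum_\ell n_\ell e^{-(n_\ell-1)/18}$.*

For the other two algorithms, pick $\tau>0$ and set
$$\epsilon=\sqrt{\frac{18d_{\max}+8\log L+2\tau}{\tilde cp}},\qquad Q=\sum_\ell n_\ell e^{-\sqrt{\rho_\ell}\,d_\ell}.$$

**Theorem 2 (SSC).** *Let $\rho_{\min}\ge32$. If*
$$\alpha+\frac{\epsilon}{\sqrt{3\log N}}\le\frac{\sqrt{\log\rho_{\min}}}{48\log N},\tag{4}$$
*then SSC makes no false connections with probability at least $1-e^{-\tau/2}-N^{-1}-Q$.*

**Theorem 3 (SSC-OMP).** *Let $\rho_{\min}\ge32$, and suppose that $\Phi R$ has the same law as $\Phi$ for every orthogonal $R$. Put $\gamma=1$ if $m\ge2d_{\max}$, and $\gamma=\sqrt{d_{\max}/d_{\min}}$ otherwise. If*
$$\alpha+\frac{\gamma\epsilon}{\sqrt{3\log N}}\le\frac{\sqrt{\log\rho_{\min}}}{48\log N},\tag{5}$$
*then, for any $s_{\max}$, SSC-OMP makes no false connections with probability at least $1-e^{-\tau/2}-N^{-1}-Q$.*

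The proofs are in Appendices A, B, and C.

These statements contain Theorems 1–3 of [1]. With $\delta=\sqrt{(28d_{\max}+8\log L+2\tau)/(3\tilde cp)}$, the original results read as follows.

| Algorithm | Condition in [1] | Failure bound in [1] |
|---|---|---|
| TSC | $\alpha+\sqrt{\frac{11d_{\max}}{3\tilde cp}}\le\frac1{15\log N}$ | $7N^{-1}+\sum_\ell n_\ell e^{-c(n_\ell-1)}$ |
| SSC | $\alpha+\delta\le\frac{\sqrt{\log\rho_{\min}}}{65\log N}$ | $4e^{-\tau/2}+N^{-1}+Q$ |
| SSC-OMP | $\alpha+\frac\delta2\sqrt{\frac{d_{\max}}{d_{\min}}}\le\frac{3\sqrt{\log\rho_{\min}}}{200\log N}$ | $4e^{-\tau/2}+4N^{-1}+Q$ |

There $c>1/20$ is a numerical constant, and the last two rows require $\rho_{\min}\ge\rho_0$ for an unspecified numerical constant $\rho_0$. The hypotheses on $q$ and on the invariance of $\Phi$ are the same as ours. We obtain $c=1/18$ and $\rho_0=32$. The first row plainly implies (3). For the other two, $\rho_{\min}\ge32$ forces $N\ge66>e^4$, and $\epsilon\le\sqrt3\,\delta$. Hence $\epsilon/\sqrt{3\log N}\le\delta/2$, and the rows imply (4) and (5).

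Suppose $\alpha$ is at most half the right-hand side of (4). Then SSC succeeds with $p$ of order
$$\frac{d_{\max}+\log L+\tau}{\tilde c}\cdot\frac{\log N}{\log\rho_{\min}},$$
whereas the condition in [1] requires $\log^2N$ in place of $\log N$. Theorems 1 and 3 save the same factor, although for those algorithms a comparable saving can be read off from intermediate estimates in [1]. When $m\ge2d_{\max}$, Theorem 3 also confirms the suggestion in [1] that the factor $\sqrt{d_{\max}/d_{\min}}$ is unnecessary.

No upper bound on $\rho_\ell$ is assumed. The inradius estimate quoted in [1] is stated in [5, 11] for $\rho_\ell\le e^{d_\ell/2}$, and it needs a truncation for very large $\rho_\ell$. We build this truncation into (8) and Lemma 3.

## 4 Impact of noise

Now let $\tilde y_j=y_j+e_j$, where the $e_j\sim\mathcal N(0,(\sigma^2/m)I)$ are independent of each other and of everything else. The next statement is [1, Thm. 4] with a smaller failure probability. The assumption $p\le m$ is also made in the proof given there.

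**Theorem 4.** *Let $1\le q\le\min_\ell n_\ell/6$, $m\ge6\log N$, $p\le m$, and $\bar c=6\wedge\tilde c$. If*
$$\alpha+\sqrt{\frac{11d_{\max}}{3\tilde cp}}+\sigma(1+\sigma)\sqrt{\frac{6d_{\max}}{\bar cp\log N}}\le\frac1{15\log N},\tag{6}$$
*then TSC applied to the points $\Phi\tilde y_j$ makes no false connections with probability at least $1-6N^{-1}-\sum_\ell n_\ell e^{-(n_\ell-1)/18}$.*

The proof in [1] bounds $\|\Phi^T\Phi\|$ by using (2) for large $t$, a range in which Gaussian matrices do not satisfy it. Ours uses only $t<1$.

## Appendix A. Proof of Theorems 1 and 4

Throughout the appendices, $\beta=\sqrt{12\log N}$. Once $i\in I_\ell$ is fixed, we call the indices in $I_\ell\setminus\{i\}$ *own* and those outside $I_\ell$ *foreign*. The following facts serve all three algorithms.

**Lemma 1.** *Let $a$ be uniform on $\mathbb S^{d-1}$, with first coordinate $\xi$.*

*(a) For every fixed matrix $B$ with $d$ columns, $\mathrm P[\|Ba\|>\beta\|B\|_F/\sqrt d]\le2N^{-4}$.*

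*(b) $\mathrm P[|\xi|>5/(6\sqrt d)]\ge1/3$.*

*(c) $\mathrm P[|\xi|>t]\ge\frac12\,4^{-dt^2}$ for $0\le t\le1/2$.*

*Proof.* (a) Scale $B$ so that its singular values satisfy $\sum s_k^2=1$. A standard Gaussian vector can be written as $g=\|g\|a$, with $\|g\|$ independent of $a$ and $\mathbb E\|g\|^2=d$. By Jensen's inequality,
$$\mathbb E\,e^{d\|Ba\|^2/3}\le\mathbb E\,e^{\|Bg\|^2/3}=\prod_k\big(1-\tfrac23s_k^2\big)^{-1/2}\le\big(1-\tfrac23\big)^{-1/2}<2.$$
Now apply Markov's inequality.

(b), (c) For $d\le2$, both follow from $\mathrm P[|\xi|\ge1/\sqrt d]\ge1/2$. For $d\ge3$, the density of $\xi$ is at most $\Gamma(\frac d2)/(\sqrt\pi\,\Gamma(\frac{d-1}2))\le\sqrt{d/(2\pi)}$, by log-convexity of $\Gamma$. This gives (b), as $5/(3\sqrt{2\pi})<2/3$. If $\xi'$ is the second coordinate, then $\xi^2+\xi'^2$ has the $\mathrm{Beta}(1,\frac{d-2}2)$ law, so
$$2\,\mathrm P[|\xi|>t]\ge\mathrm P[\xi^2+\xi'^2>2t^2]=(1-2t^2)^{(d-2)/2}.$$
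Since $1-x\ge4^{-x}$ on $[0,\frac12]$, (c) follows. ∎

We use (a) in two ways, **each instance failing with probability at most $2N^{-4}$**. First, taking $B=U_\ell^TU_k$ gives
$$\|U_\ell^Ty_j\|\le\beta\alpha\qquad(j\notin I_\ell).\tag{7}$$
Second, let $w$ be spherical in a $d$-dimensional subspace and independent of $u$. Conditioning on $u$ and $\|w\|$, and using also the Cauchy–Schwarz inequality, gives
$$|\langle u,w\rangle|\le\theta_d\|u\|\|w\|,\qquad\theta_d=1\wedge\frac\beta{\sqrt d}.\tag{8}$$

### A.1 Proof of Theorem 1

We first find a gap in the unprojected data. Note that $N\ge12$, and fix $i\in I_\ell$. For foreign $j$, (7) and (8) give
$$|\langle y_i,y_j\rangle|=|\langle U_\ell^Ty_j,a_i\rangle|\le\beta^2\alpha/\sqrt{d_\ell}.$$
Over all $i$ and $j$, this fails with probability at most $4N^{-2}\le N^{-1}$.

Given $a_i$, the events $|\langle y_i,y_j\rangle|>5/(6\sqrt{d_\ell})$ for own $j$ are independent, and each has probability at least $1/3$. By Hoeffding's inequality, the probability that at most $(n_\ell-1)/6$ of them occur is at most $e^{-(n_\ell-1)/18}$. Otherwise at least $q$ occur.

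Consequently, outside an event of probability $N^{-1}+\sum_\ell n_\ell e^{-(n_\ell-1)/18}$, TSC makes no false connections on any data whose inner products are within $\eta$ of the $\langle y_i,y_j\rangle$, $i\ne j$, provided that
$$\beta^2\alpha+2\eta\sqrt{d_{\max}}\le5/6.\tag{9}$$

Put $\eta_0=\sqrt{3\log N/(\tilde cp)}$. Multiplying (3) by $\beta^2$ gives (9) with $\eta=\eta_0$, so in particular $\eta_0<1$. For unit vectors $u,v$, apply (2) to $u+v$ and $u-v$. By polarization and scaling, any fixed $u,v$ satisfy
$$|\langle\Phi u,\Phi v\rangle-\langle u,v\rangle|\le\eta_0\|u\|\|v\|\tag{10}$$
except with probability $4N^{-3}$. Applying this to all pairs of data points costs $2N^{-1}$. ∎

### A.2 Proof of Theorem 4

Only $\eta$ changes. Put $\omega=\sqrt{6\log N/(\bar cp)}$, so that $\eta_0\le\omega/\sqrt2$ and $\sqrt{(\log N)/m}\le\omega$. Multiplying (6) by $\frac{25}2\log N$, and using $\frac{25}6\sqrt{11\log N}\ge18$, gives (9) with
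$$\eta=9\eta_0+\tfrac{25}4\sigma(1+\sigma)\omega.$$
In particular, $\eta_0<1$.

The Chernoff bound $\mathrm P[\chi_m^2>\frac83m]\le(\frac83e^{-5/3})^{m/2}\le e^{-m/3}\le N^{-2}$ shows that all $\|\tilde y_j\|$ are at most $M=1+\sqrt{8/3}\,\sigma$, except with probability $N^{-1}$. Note that $9+3\sigma^2-M^2=(\sqrt8-\sigma/\sqrt3)^2\ge0$.

For $i<j$, write
$$\langle\tilde y_i,\tilde y_j\rangle-\langle y_i,y_j\rangle=\langle e_i,\tilde y_j\rangle+\langle e_j,y_i\rangle.$$
Each term has the form $\langle e,v\rangle$ with $v$ independent of the noise vector $e$. By the Gaussian tail bound, its modulus exceeds $\sigma\|v\|\sqrt{6(\log N)/m}$ with probability at most $2N^{-3}$. These bounds cost $2N^{-1}$ in total, and so does (10) for the pairs $\tilde y_i,\tilde y_j$. When all of them hold,
$$\begin{aligned}|\langle\Phi\tilde y_i,\Phi\tilde y_j\rangle-\langle y_i,y_j\rangle|&\le\eta_0M^2+\sqrt6\,\omega\sigma(1+M)\\&\le9\eta_0+\omega\Big(2\sqrt6\,\sigma+\big(4+\tfrac3{\sqrt2}\big)\sigma^2\Big)\le\eta.\end{aligned}$$
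The gap found in A.1 now gives the result. ∎

## Appendix B. Proof of Theorem 2

Put $V_\ell=\Phi U_\ell$. For each pair $k\ne\ell$, fix a subspace $T_{k\ell}=T_{\ell k}$ of dimension $m\wedge2d_{\max}$ containing $\mathcal S_k+\mathcal S_\ell$. We need two lemmas, proved in B.1 and B.2. The first says that the projection barely moves shadows.

**Lemma 2.** *Let $\epsilon\le1/2$. With probability at least $1-e^{-\tau/2}$, every $V_\ell$ has full column rank and*
$$\|V_\ell^\dagger\Phi y-U_\ell^Ty\|\le2\epsilon\|y\|\qquad\text{for all }k\ne\ell\text{ and }y\in T_{k\ell}.$$

The second says that every direction is correlated with some own point.

**Lemma 3.** *Let $\rho_\ell\ge32$, $i\in I_\ell$, and $t_\ell=\frac14\big(1\wedge\sqrt{(\log\rho_\ell)/d_\ell}\big)$. With probability at least $1-e^{-\sqrt{\rho_\ell}\,d_\ell}$,*
$$\max_{j\text{ own}}|\langle a_j,w\rangle|>t_\ell\|w\|\qquad\text{for all }w\ne0.$$

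Set $\kappa=\sqrt{\log\rho_{\min}}/(4\beta)$, which is at most $1/4$ because $\rho_{\min}\le N$. Then
$$\theta_{d_\ell}\,\kappa\le t_\ell.\tag{11}$$
Condition (4) says exactly that $\beta\alpha+2\epsilon\le\kappa$, so Lemma 2 applies. Let $\mathcal E$ be the event that (7) and the conclusions of both lemmas hold for all indices. It fails with probability at most $2N^{-2}+e^{-\tau/2}+Q$.

Fix $i\in I_\ell$ and consider the shadows $u_j=V_\ell^\dagger x_j$. On $\mathcal E$,
$$u_j=a_j\quad(j\in I_\ell),\qquad\|u_j\|\le\beta\alpha+2\epsilon\le\kappa\quad(j\text{ foreign}).$$

The own $a_j$ span $\mathbb R^{d_\ell}$ almost surely, so linear programming duality gives
$$\min\Big\{\|c\|_1:\ a_i=\sum_{j\text{ own}}c_ja_j\Big\}=\max\big\{\langle a_i,w\rangle:\ |\langle a_j,w\rangle|\le1\text{ for own }j\big\}.\tag{12}$$
Let $w$ be the unique maximizer of least norm. Applying an orthogonal map to all $a_j$, $j\in I_\ell$, applies the same map to $w$, so $w$ is spherical. It depends only on these $a_j$, so it is independent of the foreign shadows. Thus (8) applies to $w$ and each foreign $u_j$, at a total cost of $2N^{-2}$ over all $i$ and $j$. On $\mathcal E$, together with (11) and Lemma 3, it yields
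$$|\langle u_j,w\rangle|\le t_\ell\|w\|<1\qquad(j\text{ foreign}).$$

Now let $z$ be feasible for (1), with a nonzero foreign entry. Applying $V_\ell^\dagger$ to the constraint gives $a_i=\sum_{j\ne i}z_ju_j$, and hence
$$\langle a_i,w\rangle=\sum_{j\ne i}z_j\langle u_j,w\rangle<\|z\|_1.$$
But a minimizer $c$ in (12), extended by zeros, is feasible for (1) and has $\|c\|_1=\langle a_i,w\rangle$. So $z$ is not optimal. Since $4N^{-2}\le N^{-1}$, the theorem follows. ∎

### B.1 Proof of Lemma 2

The unit sphere of an $n$-dimensional space has a $\frac14$-net of at most $9^n$ points, and every symmetric operator $A$ on that space satisfies $\|A\|\le2\max_v|\langle Av,v\rangle|$, with $v$ ranging over the net [14, Lems. 5.2, 5.4]. Apply (2) with $t=\epsilon/2$ to such a net in each $T_{k\ell}$. Except with probability $L^2\,81^{d_{\max}}e^{-\tilde cp\epsilon^2/4}\le e^{-\tau/2}$, we get
$$|\langle(\Phi^T\Phi-I)u,v\rangle|\le\epsilon\|u\|\|v\|\qquad(k\ne\ell,\ u,v\in T_{k\ell}).$$
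In particular $\|V_\ell^TV_\ell-I\|\le1/2$, so $V_\ell$ has full column rank and $\|(V_\ell^TV_\ell)^{-1}\|\le2$. If $y^\perp\in T_{k\ell}$ is the component of $y$ orthogonal to $\mathcal S_\ell$, then
$$V_\ell^\dagger\Phi y-U_\ell^Ty=V_\ell^\dagger\Phi y^\perp=(V_\ell^TV_\ell)^{-1}U_\ell^T(\Phi^T\Phi-I)y^\perp,$$
which has norm at most $2\epsilon\|y\|$. ∎

### B.2 Proof of Lemma 3

Drop the index $\ell$. There are $\rho d$ own vectors, and almost surely any $d$ of them are linearly independent. If the claim fails, the polytope $\{w:|\langle a_j,w\rangle|\le1\text{ for own }j\}$ contains a point, and hence a vertex, of norm at least $1/t$.

Every vertex solves $d$ equations $\langle a_j,w\rangle=\pm1$, and there are $2^d\binom{\rho d}d\le(2e\rho)^d$ such systems. The solution $w$ of a fixed system is independent of the other $(\rho-1)d$ own vectors. If $\|w\|\ge1/t$, Lemma 1(c) shows that each of these violates its constraint with probability at least $\frac124^{-dt^2}\ge\frac12\rho^{-1/10}$. The failure probability is therefore at most
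$$\exp\Big(d\big[\log(2e\rho)-\tfrac12(\rho-1)\rho^{-1/10}\big]\Big)\le e^{-\sqrt\rho\,d}.$$
The last step is the inequality $\frac12(\rho^{2/5}-\rho^{-3/5})\ge1+\log(2e\rho)/\sqrt\rho$. At $\rho=32$ the left side is $31/16$ and the right side is below $1.92$. From there the left side increases and the right side decreases. ∎

## Appendix C. Proof of Theorem 3

Condition (5) says that $\beta\alpha+2\gamma\epsilon\le\kappa$, so we may use the event $\mathcal E$ of Appendix B again.

Fix $i\in I_\ell$, and run OMP on the own points only, without a limit on the number of steps. Its residuals lie in the range of $V_\ell$, which the own points span almost surely. So at most $d_\ell$ residuals are nonzero. We list them as $r_0,\dots,r_{d_\ell-1}$, padding with zeros if necessary.

Almost surely these residuals do not depend on how ties are broken. If $d_\ell=1$, only $r_0$ matters. If $d_\ell\ge2$, condition on $\Phi$, $a_i$, and any fixed set of own points whose residual is nonzero. The absolute correlations of the other own points with that residual are independent and atomless, so no tie occurs.

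By induction on the steps, it suffices to show that each nonzero $r=r_s$ has larger absolute correlation with some own point than with any foreign point.

**Symmetry.** Put $h=\Phi^Tr$, so that $\langle x_j,r\rangle=\langle y_j,h\rangle$. The vector $h$ is independent of the foreign $y_j$. Let $R$ be orthogonal with $R\mathcal S_\ell=\mathcal S_\ell$. Replacing $\Phi$ by $\Phi R^T$, and $y_j$ by $Ry_j$ for $j\in I_\ell$, preserves their joint law. It leaves the points $x_j$, $j\in I_\ell$, and hence $r$, unchanged, and it turns $h$ into $Rh$. Therefore $Rh$ has the same law as $h$.

Fix a foreign $j\in I_k$. Let $w=U_\ell^Th=V_\ell^Tr$, and let $h'$ be the projection of $h$ onto $T'=T_{k\ell}\cap\mathcal S_\ell^\perp$. By the symmetry just shown, $w$ is spherical in $\mathbb R^{d_\ell}$ and $h'$ is spherical in $T'$. Two applications of (8) give
$$|\langle x_j,r\rangle|=|\langle U_\ell^Ty_j,w\rangle+\langle y_j,h'\rangle|\le\theta_{d_\ell}\big(\|U_\ell^Ty_j\|\|w\|+\gamma\|h'\|\big).\tag{13}$$
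For the second term, if $m\ge2d_{\max}$ we use that $h'$ is spherical and $\dim T'\ge d_\ell$. Otherwise we use that $y_j$ is spherical in $\mathcal S_k$ and $\theta_{d_k}\le\gamma\theta_{d_\ell}$. There are at most $N^2d_{\max}\le N^3/32$ triples $(i,s,j)$, so (13) holds for all of them except with probability $1/(8N)$.

**Comparison.** Since $r$ lies in the range of $V_\ell$ and $U_\ell^Th'=0$, Lemma 2 gives, on $\mathcal E$,
$$\|h'\|^2=\langle\Phi h',r\rangle=\langle V_\ell^\dagger\Phi h',w\rangle\le2\epsilon\|h'\|\|w\|.$$
Moreover, $r\ne0$ implies $w\ne0$. Combining this with (13), (7), (11), and Lemma 3,
$$|\langle x_j,r\rangle|\le\theta_{d_\ell}(\beta\alpha+2\gamma\epsilon)\|w\|\le t_\ell\|w\|<\max_{j'\text{ own}}|\langle a_{j'},w\rangle|=\max_{j'\text{ own}}|\langle x_{j'},r\rangle|.$$
As $2N^{-2}+1/(8N)\le N^{-1}$, the theorem follows. ∎
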